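# The Cost of Delayed Updates in Smooth, Continuous State MDPs: Matching Bounds for Deterministic Executors with Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much delayed updates must cost a PAC exploration algorithm. The MDP has $A$ actions and effective horizon $H=1/(1-\gamma)$, and its rewards and transitions (in total variation) are Lipschitz in the state. It is explored by $k$ executors running a common deterministic program, which has logarithmically many memory states and is replaced once every $D$ steps. Pazis and Parr (2016) pay for delays once per element of a fine cover. We prove lower and upper bounds in terms of a different quantity, the *steering number*. On a fixed $p$-dimensional cube of side at least 3, for large $H$, $\epsilon\le1$, and $D$ above a polynomial in $H/\epsilon$, the bounds match up to logarithmic factors. The optimal total cost of exploration is $kDH\exp\sqrt{2p\ln A\ln H}$, and the optimal sample complexity is $kD\exp\sqrt{2p\ln A\ln(H^2/\epsilon)}$. The corresponding covering number has order $(H^2/\epsilon)^p$.

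## 1 Introduction and Motivation

A controller that cannot wait for its planner must keep acting on an old policy. Pazis and Parr (2016) brought this constraint into PAC exploration by separating a learner, which computes value functions, from executors, which act greedily on the latest one available. With $k$ executors and updates that take $D$ steps, delays add $\tilde O(kDH\mathcal N)$ to their bound on the total cost of exploration (TCE). Here $\mathcal N$ is the covering number at the resolution needed for accuracy $\epsilon$.

The factor $\mathcal N$ looks unavoidable. Each element of the cover has to be learned, and each time one is learned the executors have to wait. However, paying $\mathcal N$ full delays requires the executors to concentrate on the elements one after another. Smooth dynamics make this difficult, because nearby states have nearly the same next-state distribution.

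We show that the number of delays is governed by how many different places an executor can be steered to. On a $p$-dimensional cube, the factor $\mathcal N\asymp(H^2/\epsilon)^p$ can be reduced to

$$\exp\sqrt{2p\ln A\,\ln H},$$

and, up to logarithmic factors, no further. The constant in the exponent is exact.

The lower bound holds for every learner whose executors are deterministic and have few memory states, including the greedy executors of Pazis and Parr. The upper bound adds a countdown timer to the greedy executor. Its delay-independent term is quadratic in a covering number, so the bounds match when delays are long. Both bounds extend to general totally bounded state spaces, with the lower bound requiring room for a distant goal state. Neither assumes resets or a finite MDP diameter.

## 2 Background

An MDP has a state space $\mathcal S$, a set of $A\ge2$ actions, a transition kernel $P$, and rewards in $[0,1]$ with mean $r(s,a)$. The discount factor is $\gamma\in[1/2,1)$, so values lie in $[0,H]$. We write $P(s,a)f$ for the expectation of $f$ at the next state. The Bellman operator of a policy $\pi$ is

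$$B^\pi Q(s,a)=r(s,a)+\gamma P(s,a)\,Q(\cdot,\pi(\cdot)).$$

Each of $k$ executors follows one unbroken trajectory in its own copy of the MDP. A *step* $(t,j)$ is the move of executor $j$ at time $t$. Let $\mathbb E_t$ and $\Pr_t$ condition on the joint history up to the states at time $t$, including the executors' current programs and memories. The *loss* of a step is

$$\ell_{t,j}=V^*(s_{t,j})-\mathbb E_t\sum_{h\ge0}\gamma^h r_{t+h,j}.$$

**Definition 2.1.** The TCE (Pazis and Parr 2016) and the sample complexity (Kakade 2003) are

$$\mathrm{TCE}(\epsilon)=\sum_{t,j}(\ell_{t,j}-\epsilon)_+,\qquad \mathrm{SC}(\epsilon)=\#\{(t,j):\ell_{t,j}>\epsilon\}.$$

## 3 The Steering Number

Throughout, $\mathcal S$ is a standard Borel space with a known, measurable, totally bounded pseudometric $d$. Let $\rho(n)$ be the infimum of all $x$ such that $\mathcal S$ has a measurable partition into at most $n$ sets of diameter at most $x$.

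**Definition 3.1.** For $c>0$ and $\lambda\ge1$, the **steering number** is

$$\Gamma_c(\lambda)=\max\Big\{A^J:\ J\in\mathbb Z_{\ge0},\ \prod_{j=0}^{J-1}\min\{1,c\rho(A^j)\}\ge\frac1\lambda\Big\}.$$

To see where the product comes from, suppose that the $A^j$ action sequences of length $j$ lead to different states. These states can only be spaced about $\rho(A^j)$ apart. Under smooth dynamics, their differences survive another transition with probability about $\rho(A^j)$. The steering number counts the sequences that can be kept apart with overall probability $1/\lambda$.

**Lemma 3.2.** *Fix $A$ and $c$.*

1. *For every fixed space, $\Gamma_c(\lambda)=\lambda^{o(1)}$ as $\lambda\to\infty$.*
2. *For a fixed $p$-dimensional cube with the sup norm, $\Gamma_c(\lambda)=\Theta\big(\exp\sqrt{2p\ln A\ln\lambda}\big)$.*
3. *For a finite space whose points are at least $1/c$ apart, $|\mathcal S|\le\Gamma_c(\lambda)<A|\mathcal S|$.*

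## 4 Overview

The lower bound embeds an $A$-ary tree in the state space and hides a goal behind one action sequence. Deeper levels are more crowded, so smoothness forces their edges to fail more often. We grow the tree until the goal is only just worth pursuing. A deterministic executor with little memory can test only a few sequences per update, however long it runs.

The upper bound starts from an optimistic algorithm that distinguishes known from unknown state-actions. Some known state-actions are unusually likely to lead to unknown ones within a few steps. On meeting one, the executor runs a short *probe* toward the unknown region. What it finds is useful for all nearby state-actions, since their next-state distributions overlap. Short probes are accounted for on a fine partition and long probes on a coarse one. Balancing these scales gives the same product as the tree.

## 5 Definitions and Assumptions

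**Definition 5.1.** An MDP is **smooth** if, for all $s,\bar s,a$,

$$(1-\gamma)|r(s,a)-r(\bar s,a)|+\gamma\|P(s,a)-P(\bar s,a)\|_{TV}\le d(s,\bar s).\tag{1}$$

**Lemma 5.2.** *The supremum of $|B^\pi Q(s,a)-B^\pi Q(\bar s,a)|$ over policies $\pi$ and functions $Q$ with values in $[0,H]$ is $H$ times the left side of (1). It is attained by $Q(s,a)=H\cdot\mathbf 1[a=1]$.*

Definition 5.13 of Pazis and Parr bounds this difference by $\epsilon_c+(\mathrm{dist}-d_{known})_+$, for all policies and all value functions of approximation sets. Place different actions infinitely far apart. Every smooth MDP then satisfies their condition with $\mathrm{dist}=Hd$ and $\epsilon_c\le d_{known}$, so our hard instances lie within their model. Conversely, an approximation set can represent the function in Lemma 5.2. If their condition is read as ranging over all approximation sets, it is therefore itself a bound on the left side of (1).

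The remaining definitions concern the algorithm. Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$.

**Definition 5.3.** A **ladder** of height $J\ge0$ consists of:

- a partition $\mathcal P_0$ into at most $G_0$ classes of diameter at most $1/(4A)$;
- for $1\le h\le J$, a number $\theta_h\in(0,1]$ and a partition $\mathcal P_h$ into at most $G_h$ classes of diameter at most $\theta_h/16$.

Set $\tau_0=1$, $\tau_h=\theta_1\cdots\theta_h$, and

$$\kappa=\frac{\tau_J}{2(2A)^J},\qquad \xi=\min\Big\{\frac{\epsilon}{8H^2},\frac{\kappa}{8(J+1)}\Big\}.$$

**Definition 5.4.** Partition $\mathcal S$ into as few **cells** of diameter at most $\xi/4$ as possible. A **unit** $z=(y,a)$ is a cell together with an action. Let $N$ be the number of units, and let

$$m=\lceil2\xi^{-2}\ln(4N2^N/\delta)\rceil.$$

A unit is **known** once the learner has $m$ samples of it. Its first $m$ samples define an empirical reward $\hat r_z$ and next-cell distribution $\hat P_z$, which never change. We write $U$ for the set of unknown units, and treat functions on cells as functions on states.

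**Definition 5.5.** The optimistic value function is the solution of

$$\hat Q(z)=H\ \ (z\in U),\qquad \hat Q(z)=\hat r_z+\gamma\hat P_z\hat V\ \ (z\notin U),\qquad \hat V(y)=\max_a\hat Q(y,a).$$

**Definition 5.6.** Let $f_0(z)=\mathbf 1[z\in U]$. For $1\le h\le J$, let

$$f_h(z)=\begin{cases}1,&z\in U,\\ \min\{1,\hat P_zf_{h-1}/\theta_h\},&z\notin U.\end{cases}$$

On cells, $f_h(y)=\max_af_h(y,a)$, and $\pi_h(y)$ is a maximizing action. A known unit is **$h$-hot** if $\hat P_zf_{h-1}\ge\theta_h$. A known unit that is not $h$-hot for any $h$ is **cold**.

As $U$ shrinks, every $f_h$ can only decrease. In particular, cold units stay cold.

## 6 Exploration with Probes

Ties in both algorithms are broken by a fixed rule.

**Algorithm 1: Executor.** Start with timer $c=0$. At each step, in cell $y$:

1. If $c\ge1$, play $\pi_{c-1}(y)$ and decrease $c$ by one.
2. Otherwise, if some $(y,a)$ is $h$-hot for some $h$, play $a$ and set $c=h$. This **launches** a probe.
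3. Otherwise, play $\arg\max_a\hat Q(y,a)$.

Send every sample to the learner.

**Algorithm 2: Learner.** Repeat:

1. Read the samples received so far, and update $U$, $\hat r$ and $\hat P$.
2. Compute $\hat Q$, the policies $\pi_h$, and the hot units.
3. Publish them.

The executor has $J+1$ memory states and stores $O(N(J+1))$ table entries. For $J=0$ it is simply greedy. We also consider a **randomized variant**, which plays a uniformly random action in line 1.

## 7 Concurrency, Memory, and Delay Models

**Definition 7.1.** A **deterministic $K$-state program** chooses an action from the current state and one of $K$ memory values. It updates the memory as a deterministic function of the old memory and the observed sample. There is no limit on the size of its description.

**Definition 7.2.** Executors act synchronously, and **round** $i$ consists of the times $[iD,(i+1)D)$. During a round all executors run the same program. Their memories carry over between rounds. The program of round $i$ is computed during round $i-1$, from the samples of rounds up to $i-2$.

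This describes a learner that needs $D$ steps per update, so every sample takes effect within $2D$ steps. We write $U_i$ for the unknown set used in round $i$. Thus $U_{i+2}$ consists of the units with fewer than $m$ samples at the end of round $i$.

## 8 Analysis

Proofs are in the appendix. The lower bound allows the learner unlimited computation and randomness. It remains true if the learner sees all samples up to the moment a program is installed.

**Theorem 8.1 (lower bound).** *Let $\mathcal S_0\subset\mathcal S$, and suppose some state $\star$ has distance at least 2 from $\mathcal S_0$. Let $\lambda\ge H$, and let $A^J=\Gamma_{1/12}(\lambda)$ be computed on $\mathcal S_0$, with $J\ge1$. Put*

$$R=\Big\lfloor\frac{A^J}{8AKJ^3}\Big\rfloor,\qquad v=\frac{\gamma^{2J}H^2}{16J\lambda},$$

*and assume $D\ge2H\ln(H/v)$. For every learner that publishes deterministic $K$-state programs, there are a smooth MDP on $\mathcal S$ and a common start state for which, with probability at least $1/2$, at least $kDR/2$ steps have loss at least $v$.*

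In the upper bounds, $\tilde O$ hides polynomial factors in the ladder height $J$ and in $\ln(ANH/(\epsilon\delta\tau_J))$. All ladders we use have logarithmic height.

**Lemma 8.2.** *Fix a ladder. Let $M=\sum_{h=1}^JG_hA^{h+1}$ for Algorithm 1, and $M=\sum_{h=1}^JG_hA$ for its randomized variant. In every smooth MDP, from any start states, the following holds with probability at least $1-\delta$. After at most $n_1$ steps are removed, the sum of $(\ell_{t,j}-\epsilon)_+$ over the remaining steps is at most $Hn_2$, where*

$$n_1=\tilde O\big(k(D+H)(G_0A^2+M)+NH(m+k)/\kappa\big),$$

$$n_2=\tilde O\big(k(D+H)H\tau_JG_0A^{J+2}+NH(m+kH)\big).$$

Below, $C$ denotes a term $\tilde O(N(N+k))\,\mathrm{poly}(A,H,1/\epsilon)$ that does not depend on $D$. The cells defining $N$ are taken at a scale $1/\mathrm{poly}(A,H,1/\epsilon)$. Let $G$ be the size of a partition of $\mathcal S$ into sets of diameter at most $1/(16A^2)$.

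**Theorem 8.3 (upper bounds).** *For each bound below there is a choice of parameters under which it holds in every smooth MDP with probability at least $1-\delta$.*

1. *With deterministic executors having at most $\lceil\log_AH\rceil+1$ states,*
$$\mathrm{TCE}(\epsilon)\le\tilde O\big(k(D+H)HA^3\,\Gamma_{32A}(H)\big)+C.$$
2. *With deterministic executors having at most $\lceil\log_A(H^2/\epsilon)\rceil+1$ states,*
$$\mathrm{SC}(\epsilon)\le\tilde O\big(k(D+H)A^3\,\Gamma_{32A}(H^2/\epsilon)\big)+C.$$
3. *With memoryless greedy executors, $\mathrm{TCE}(\epsilon)\le\tilde O(k(D+H)H^2A^2G)+C$.*
4. *With the randomized variant, $\mathrm{TCE}(\epsilon)\le\tilde O(k(D+H)HA^2G)+C$.*

**Corollary 8.4.** *Fix $A$, $\delta<1/2$, and a $p$-dimensional sup-norm cube of side at least 3. Let $\epsilon\le1$. Put $\lambda=H$ for TCE and $\lambda=H^2/\epsilon$ for sample complexity, and allow deterministic executors with $\lceil\log_A\lambda\rceil+1$ states. Suppose $\lambda$ is sufficiently large and $D$ exceeds a suitable polynomial in $H/\epsilon$. Up to factors polylogarithmic in $H/\epsilon$, the best bounds that can be guaranteed with probability $1-\delta$ in all smooth MDPs are*

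$$\mathrm{TCE}(\epsilon):\ \ kDH\,e^{\sqrt{2p\ln A\,\ln H}},\qquad\quad \mathrm{SC}(\epsilon):\ \ kD\,e^{\sqrt{2p\ln A\,\ln(H^2/\epsilon)}}.$$

## 9 Discussion

To reach accuracy $\epsilon$, the theorem of Pazis and Parr needs $\epsilon_c=O(\epsilon/H)$. For smooth MDPs on a cube, this leads to $d_{known}\asymp\epsilon/H$ and $\mathcal N\asymp(H^2/\epsilon)^p$. Corollary 8.4 replaces this factor in the delay term by one that grows more slowly than every power of $H$, but faster than every power of $\ln H$. For TCE, the accuracy enters the delay term only through logarithms.

### General state spaces

Suppose $\mathcal S=\mathcal S_0\cup\{\star\}$ with $\star$ as in Theorem 8.1. Adding one point multiplies the steering number by at most $A$. Take $\lambda=H$, and suppose that $J\le H$, $R\ge1$ and $\epsilon\le v/2$. Theorem 8.1 then gives

$$\mathrm{TCE}(\epsilon)=\Omega\Big(\frac{kDH\,\Gamma_{1/12}(H)}{AKJ^4}\Big).$$

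For logarithmic $K$, this agrees with the delay term of Theorem 8.3(1) up to logarithms, powers of $A$, and a rescaling of the distance by $O(A)$. For well separated finite spaces the steering number is about $|\mathcal S|$, so the savings come from the geometry of the space.

### What the lower bound needs

Determinism is essential. By Theorem 8.3(4), a timer and coin flips reduce the delay term on any fixed space to $\tilde O(kDH)$. The lower bound also weakens in proportion to $K$. It does not cover a learner that streams a new program at every step over a channel with high latency.

## 10 Related Work

Pazis and Parr (2016) is the closest work. The learner-executor architecture, TCE, and the smoothness condition behind (1) come from there. Guo and Brunskill (2015) analyzed concurrent PAC exploration in finite MDPs. Ortner and Ryabko (2012) used total variation smoothness for regret minimization without delays.

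Delayed feedback in episodic problems was studied by Howson, Pike-Burke, and Filippi (2023) and by Yang et al. (2023). The latter bound the cost of delay by the number of batches an algorithm uses. With function approximation, their delay terms scale with the feature dimension or the eluder dimension.

Lower bounds on the number of deterministic policies appear in Bai et al. (2019) and Qiao et al. (2022) for tabular MDPs, and in Huang et al. (2022) for linear MDPs. Huang et al. also separate deterministic from randomized deployments. We take from this literature the idea that a deterministic policy tests few of the places where a reward may be hidden. A construction with deterministic transitions needs well separated states, however, and only a constant number of these fit in a fixed cube. Our tree uses edge probabilities that decrease with depth. We know of no earlier superconstant lower bound, or subpolynomial upper bound, on the number of delays in this continuous setting.

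Several other tools are standard. Tent functions appear in Lipschitz bandit lower bounds (Kleinberg, Slivkins, and Upfal 2008). Known units and optimistic planning come from Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Lemma C.3 is a Doeblin-type splitting argument, and its conclusion is a form of the coverability of Xie et al. (2023).

## 11 Future Work

Two gaps remain. First, our matching upper bound uses a timer. For strictly memoryless executors on a cube, the coefficient of $kDH$ in the TCE lies between $\tilde\Omega(\exp\sqrt{2p\ln A\ln H})$ and $\tilde O(H)$. Second, $C$ is quadratic in $N$. A linear dependence would extend the improvement to shorter delays.

## Appendix A: Proofs of Lemmas 3.2 and 5.2

**Lemma 3.2.** For any $\eta\in(0,1)$, all but finitely many factors in Definition 3.1 are at most $\eta$. Hence $J\le\ln\lambda/\ln(1/\eta)+O(1)$, which proves part 1.

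For a cube of side $x$, a volume comparison and a grid give $xn^{-1/p}\le\rho(n)\le2xn^{-1/p}$. The negative logarithm of the product is therefore $J^2\ln A/(2p)+O(J)$. The largest admissible $J$ is $\sqrt{2p\ln\lambda/\ln A}+O(1)$, which proves part 2.

In part 3, the $j$-th factor is one if $A^j<|\mathcal S|$ and zero otherwise. ∎

**Lemma 5.2.** The upper bound holds because $Q(\cdot,\pi(\cdot))$ takes values in $[0,H]$. For the stated $Q$, let $\pi$ play action 1 exactly on a set $E$. The difference of backups is

$$r(s,a)-r(\bar s,a)+\gamma H\big(P(E\mid s,a)-P(E\mid\bar s,a)\big).$$

Choose $E$ to attain the total variation distance with the same sign as the reward difference. ∎

## Appendix B: Proof of Theorem 8.1

We may assume $R\ge1$. Let $b$ be the least integer with $A^b\ge4J^2$, and let $n=J-b$. Then

$$A^n>A^J/(4AJ^2)\ge2RKJ,\tag{2}$$

so $n\ge1$. For $0\le j<n$, put $q_j=\min\{1,\rho(A^{j+b})/12\}$, with $\rho$ computed on $\mathcal S_0$. The $q_j$ are positive and nonincreasing, and their product is at least $1/\lambda$.

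**Placing the tree.** There is a set $X_j\subset\mathcal S_0$ of $A^{j+b}$ points at mutual distance at least $4q_j$. Otherwise, a maximal such set would give a partition into fewer than $A^{j+b}$ parts of diameter at most $8q_j<\rho(A^{j+b})$.

Give each point of $X_j$ weight $1/|X_j|$, treating different levels as separate copies. The total weight is at most $J$. We process $j=0,1,\dots,n-1$ in order, deleting weight at most $1/(2J)$ each time.

When level $j$ is reached, at least half of $X_j$ survives. The open balls of radius $2q_j$ around the survivors are disjoint. Select the $A^j$ balls that contain the least weight from deeper levels. Together they contain such weight at most

$$J\cdot\frac{A^j}{A^{j+b}/2}\le\frac1{2J}.$$

Delete the deeper points in these balls. Label the selected centers $x_w$ by the action words $w$ of length $j$, and call them *nodes*. The *root* is $x_\emptyset$.

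By construction, $d(x_w,x_{w'})\ge q_{|w|}+q_{|w'|}$ for $w\ne w'$. Hence the 1-Lipschitz functions

$$g_w(s)=(q_{|w|}-d(s,x_w))_+,\qquad g_\star(s)=(1-d(s,\star))_+$$

are positive on pairwise disjoint sets.

**The MDPs.** For a word $\omega$ of length $n$, define $\mathcal M_\omega$ as follows. The reward at $s$ is $g_\star(s)$. Under action $a$, the next state is:

- $x_{wa}$ with probability $g_w(s)$, for each $w$ with $|w|<n-1$;
- $\star$ with probability $g_w(s)$, if $wa=\omega$;
- $\star$ with probability $g_\star(s)$;
- the root with the remaining probability.

Let $\mathcal M_0$ omit the second rule. All executors start at the root.

If the same function $g$ is positive at $s$ and $\bar s$, their next-state distributions differ by at most $|g(s)-g(\bar s)|\le d(s,\bar s)$. Otherwise, any function that is positive at one point vanishes at the other, so its value is at most $d(s,\bar s)$. Both distributions then put mass at least $1-d(s,\bar s)$ on the root. The reward is also 1-Lipschitz, so (1) holds.

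**The optimal value.** From any node, the process reaches the root or $\star$ within $n$ steps. An attempt to follow $\omega$ from the root takes at most $n$ steps and succeeds with probability at least $1/\lambda$. Making $\lceil H/n\rceil$ attempts reaches $\star$ within $H+2n$ steps in all, with probability at least

$$1-e^{-H/(J\lambda)}\ge H/(2J\lambda).$$

Since $V^*(\star)=H$ and $\gamma^H\ge1/4$, every node has $V^*\ge2v$.

**Few words are tested.** Say that an executor *tests* a word $wa$ of length $n$ if it plays $a$ at $x_w$. It must have been at the root $n-1$ steps earlier and descended at every step since. Along this descent the rewards are zero and the actions determine the states. The tested word is therefore determined by the memory at the root and the programs in force during these $n$ steps.

Our assumption gives $D\ge2H\ln\gamma^{-2J}\ge4J$, so these steps meet at most two rounds. For a test in round $i$, there are $K$ possible memories and at most $n$ possible numbers of steps in round $i-1$. All words that can be tested in round $i$ thus lie in a set $\mathcal W_i$ of size at most $KJ$, determined by the programs of rounds $i-1$ and $i$.

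Run the learner in $\mathcal M_0$. By (2), $\bigcup_{i<R}\mathcal W_i$ contains at most half of all words. Some fixed $\omega$ therefore avoids this union with probability at least $1/2$. Couple the runs in $\mathcal M_0$ and $\mathcal M_\omega$ so that they agree until $\omega$ is tested. On this event they agree throughout the first $R$ rounds.

On the same event, consider a step in round $i<R$ with at least $D/2$ time steps left in the round. The installed programs satisfy $\omega\notin\mathcal W_i$. Conditionally on the history, the executor therefore earns nothing for the rest of the round. Its value is at most $H\gamma^{D/2}\le v$, and its loss is at least $v$. There are at least $kDR/2$ such steps. ∎

## Appendix C: Proof of Lemma 8.2

Let

$$L=\lceil H\ln(2H/\epsilon)\rceil,\qquad T=\lceil\log_2(N/\tau_J)\rceil,\qquad W=L+T+J=\tilde O(H).$$

We assume $D\ge W$. Otherwise the learner merges rounds to obtain a length in $[W,W+D)$, which accounts for the factor $D+H$ in the statement. The programs in force during $[t,t+W]$ are then determined at time $t$. The program changes at most $N$ times.

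### Three preliminary facts

**Lemma C.1.** *With probability at least $1-\delta/2$, every unit $z$ that becomes known satisfies*

$$|\hat r_z-r(s,a)|\le H\xi,\qquad|\hat P_zf-P(s,a)f|\le\xi\tag{3}$$

*for all $(s,a)\in z$ and all $[0,1]$-valued functions $f$ on cells.*

*Proof.* Order the samples by time and then by executor. For each unit, apply the Azuma–Hoeffding inequality to its first $m$ rewards, and to the indicator that the next state lies in any given union of cells. Each average is within $\xi/2$ of the average conditional mean, except with total probability $2N2^Ne^{-m\xi^2/2}\le\delta/2$. Within a unit, (1) limits reward differences to $H\xi/4$ and total variation distances to $\xi/2$. ∎

**Lemma C.2.** *Let $X_t\in[0,k]$ be determined by time $t+W$. With probability at least $1-\delta'$, simultaneously for all $n$, each of $\sum_{t<n}X_t$ and $\sum_{t<n}\mathbb E_tX_t$ is at most twice the other plus $2kW\ln(2W/\delta')$.*

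*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Along each residue class modulo $W$, the exponentials of the partial sums of $(\mathbb E_tX_t/2-X_t)/k$ and of $(X_t-2\mathbb E_tX_t)/k$ are therefore supermartingales. Apply Ville's inequality to all $2W$ of them and sum over the classes. ∎

We will apply Lemma C.2 to at most $3N+1$ sequences, with $\delta'=\delta/(8N)$. We argue on the event that these conclusions and (3) all hold, which has probability at least $1-\delta$. Conditional probabilities always refer to the original process.

**Lemma C.3.** *There is a measure $\mu$ of mass at most $2AG_0$ such that $\mathbb E_tf(s_{t+T,j})\le\mu(f)+2^{-T}$ for all $t,j$ and all measurable $f:\mathcal S\to[0,1]$.*

*Proof.* Choose a representative of each class of $\mathcal P_0$, and let $x(s)$ represent the class of $s$. Let $\nu$ be the sum of $P(x,a)$ over representatives and actions. Define the kernel

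$$\mathsf R(s,\cdot)=\sum_a\big(P(s,a)-P(x(s),a)\big)_+.$$

The mass of $\nu$ is at most $AG_0$. By (1), each $\mathsf R(s,\cdot)$ has mass at most $1/2$. However the actions are chosen, successive state laws satisfy $\eta_{u+1}\le\nu+\eta_u\mathsf R$. Iterate $T$ times and take $\mu=\sum_{h\ge0}\nu\mathsf R^h$. ∎

### Probes

**Lemma C.4.** *All but $\tilde O(M)$ rounds $i$ have the following property. Regard $U_{i+2}$ as a fixed set. Every probe of the program of round $i$, run in the true MDP from any state at which it launches, uses a unit of $U_{i+2}$ with probability at least $\kappa/2$.*

*Proof.* Write $U=U_i$ and $U'=U_{i+2}$, and use primes for quantities computed from $U'$. By (3), probabilities over at most $J$ transitions differ by at most $J\xi\le\kappa/2$ between the empirical and true models. It suffices to obtain probability $\kappa$ in the empirical model.

Fix one point in each cell. Put two units in the same *$h$-group* if they have the same action and their points lie in the same class of $\mathcal P_h$. There are at most $AG_h$ such groups. For known units $x,z$ in one group and any $[0,1]$-valued $g$ on cells,

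$$|\hat P_xg-\hat P_zg|\le\theta_h/8+2\xi\le\theta_h/4.\tag{4}$$

*A potential.* Let $c_0=1$ and $c_h=Ac_{h-1}+1$, so that $c_h\le2A^h$. Define $\phi_0(z)=\mathbf 1[z\in U]$ and

$$\phi_h(z)=\begin{cases}c_h,&z\in U,\\ \min\{c_h-1,\hat P_z\phi_{h-1}/\theta_h\},&z\notin U.\end{cases}$$

On cells, let $\phi_h(y)=\sum_a\phi_h(y,a)$. Induction on $h$ gives

$$f_h(z)\le\phi_h(z)\le c_hf_h(z),\qquad\Delta_h:=\phi_h-\phi_h'\ge0.$$

If $z\in U\setminus U'$, then $\Delta_h(z)\ge1$. If $h\ge1$ and $z$ is known but not $h$-hot, then $\hat P_z\phi_{h-1}/\theta_h\le Ac_{h-1}f_h(z)\le c_h-1$. The truncation is then inactive for both $U$ and $U'$, so $\Delta_h(z)=\hat P_z\Delta_{h-1}/\theta_h$.

Define $b_0(z)=\mathbf 1[z\in U']$ and, for $h\ge1$,

$$b_h(z)=\begin{cases}1,&z\in U'\text{ or }z\text{ is }h\text{-hot},\\0,&z\in U\setminus U',\\ \hat P_zb_{h-1}/\theta_h,&\text{otherwise}.\end{cases}$$

On cells, let $b_h(y)=b_h(y,\pi_h(y))$. Induction through these three cases gives, on both units and cells,

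$$f_h\le\Delta_h+b_h.\tag{5}$$

Call round $i$ *exceptional* if, for some $h$, an $h$-hot unit $z$ has $\hat P_zb_{h-1}\le\theta_h/4$. Charge the round to the $h$-group of one such $z$.

*There are few exceptional rounds.* Fix an $h$-group, and let $x$ be the unit responsible for its first charge. This unit is known at every later charge. Consider a charge due to $z$, and let $g=(f_{h-1}-\Delta_{h-1})_+$ on cells. Then $g\in[0,1]$, and $g\le b_{h-1}$ by (5). By (4),

$$\hat P_xg\le\theta_h/2,\qquad\hat P_xf_{h-1}\ge3\theta_h/4.$$

Consequently,

$$\hat P_x\Delta_{h-1}\ge\hat P_xf_{h-1}-\frac{\theta_h}2\ge\frac{\hat P_xf_{h-1}}3\ge\frac{\hat P_x\phi_{h-1}}{3c_h}.$$

The quantity $\hat P_x\phi_{h-1}$ never increases and is at most $c_h$. At each charge it is at least $3\theta_h/4$, and within two rounds it shrinks by a factor $1-1/(3c_h)$. Counting even and odd rounds separately, the group is charged at most $2+6c_h\ln(2c_h/\theta_h)$ times. Summing over groups and levels gives $\tilde O(M)$.

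*The other rounds have the stated property.* Consider playing $z$ and then $\pi_{h-1},\dots,\pi_0$ in the empirical model, stopping at the first unit of $U$. Let $u_h(z)$ be the probability of stopping in $U'$. We claim that

$$u_h(z)\ge4^{-h}\tau_hb_h(z).$$

This is immediate for $z\in U$ or $h=0$. For known $z$ and $h\ge1$, we have $\hat P_zb_{h-1}\ge\theta_hb_h(z)/4$. This holds by definition if $z$ is not $h$-hot, and because the round is not exceptional if it is. By induction,

$$u_h(z)\ge4^{1-h}\tau_{h-1}\hat P_zb_{h-1}\ge4^{-h}\tau_hb_h(z).$$

For an $h$-hot unit this is at least $\kappa$.

*The randomized variant.* Now call a round exceptional if some $h$-hot $z$ has $\hat P_zf'_{h-1}\le\theta_h/2$. By (4) and monotonicity, no unit in its $h$-group is $h$-hot from round $i+2$ on. Each group is thus charged at most twice.

Let $u_h(z)$ be the empirical probability that $z$, followed by $h$ uniform actions, uses a unit of $U'$. Induction gives $u_h(z)\ge A^{-h}\tau_hf'_h(z)$ for all $z$. For an $h$-hot unit in a nonexceptional round, it follows that

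$$u_h(z)\ge A^{-h}\tau_{h-1}\hat P_zf'_{h-1}>A^{-h}\tau_h/2\ge\kappa.\qquad∎$$

### Entries into the unknown set

An *$h$-entry* is a step that uses a currently unknown unit, when the executor's previous $h$ steps all used units that were cold at the time.

**Lemma C.5.** *For $h\in\{0,J\}$, the number of $h$-entries is*

$$O(kDG_0A^{h+2}\tau_h)+\tilde O(N(m+kH)).$$

*Proof.* Let $Z_i=U_i\setminus U_{i+2}$. Each unit belongs to at most two of these sets. Let $\psi^i_{0,z}$ be the indicator of the cell of $z$, and define

$$\psi^i_{h,z}(s)=\sum_{a:\,(s,a)\text{ cold in round }i}P(s,a)\psi^i_{h-1,z},\qquad\Psi^n_h=\sum_{i\ge n}\sum_{z\in Z_i}\psi^i_{h,z}.$$

Write $f^n_h$ for $f_h$ in round $n$. We claim that, for $0\le h\le J$,

$$\Psi^n_h(s)\le2A^{h+1}\big(\tau_hf^n_h(s)+h\xi\big).\tag{6}$$

For $h=0$, only units of $U_n$ contribute, each at most twice. For the inductive step, fix an action $a$ and let $x$ be the unit containing $(s,a)$. If $x$ is never cold, it contributes nothing. Otherwise, let $n'$ be the first round from $n$ on in which it is cold. It stays cold, so by (3) its contribution is

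$$P(s,a)\Psi^{n'}_{h-1}\le2A^h\big(\tau_{h-1}\hat P_xf^{n'}_{h-1}+h\xi\big)=2A^h\big(\tau_hf^{n'}_h(x)+h\xi\big).$$

Since $f^{n'}_h(x)\le f^n_h(s)$, summing over actions proves (6). In particular, $\Psi^0_h\le4A^{h+1}\tau_h$.

Let $t_z$ be the first time by which $m$ samples of $z$ have been collected. There are at most $m+k(T+h+1)$ uses of $z$ before time $t_z+T+h$. For $t\ge t_z$, let $X^z_t$ count the $h$-entries into $z$ at time $t+T+h$. For $t<t_z$, put $X^z_t=0$.

Let $i$ be the round containing $t+T+h$. Its program is determined at time $t$. If $t\ge t_z$ and $z\in U_i$, then $z\in Z_i$. Given the history at time $t+T$, executor $j$ makes such an entry with probability at most $\min\{1,\psi^i_{h,z}(s_{t+T,j})\}$. Lemma C.3 gives

$$\mathbb E_tX^z_t\le k\,\mathbf 1[z\in Z_i]\big(\mu(\psi^i_{h,z})+2^{-T}\big).$$

The sum over $t$ and $z$ is at most $kD(\mu(\Psi^0_h)+2N2^{-T})=O(kDG_0A^{h+2}\tau_h)$. Apply Lemma C.2 to each sequence $X^z$. ∎

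### Completing the proof

Call a step $(t,j)$ *regular* if its round has the property of Lemma C.4 and the program is constant on $[t,t+W]$. At most $\tilde O(kDM)+kNW$ steps are irregular.

**Launches.** At a regular step in round $i$, the executor runs a fixed program for the next $W$ steps. Lemma C.4 implies

$$\Pr\nolimits_t\big(j\text{ launches in }[t,t+L)\big)\le\frac2\kappa\sum_{z\in U_{i+2}}\Pr\nolimits_t\big(j\text{ uses }z\text{ in }[t,t+W)\big).$$

For each $z$, let $X_t$ count the executors that use $z$ in $[t,t+W)$. Let $n_z$, possibly infinite, be the start of the round in which $z$ receives its $m$-th sample. For $t$ in round $i$, we have $z\in U_{i+2}$ exactly when $t<n_z$. Also $\sum_{t<n_z}X_t\le W(m+k)$. Lemma C.2 holds for all $n$ at once, so it applies at $n_z$ and gives

$$\sum_{(t,j)\text{ regular}}\Pr\nolimits_t\big(j\text{ launches in }[t,t+L)\big)=\tilde O\big(NH(m+k)/\kappa\big).\tag{7}$$

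Whether a step is itself a launch is determined at that step. Thus (7) also bounds the number of regular launches.

**The removed steps.** Keep a step if it is regular, $t\ge J$, and the executor's previous $J$ steps used cold units. Remove all others. Every use of a unit that is not cold is a 0-entry or part of a probe. Each probe has at most $J+1$ steps, and each such use causes at most $J$ removals. The bound on irregular steps, (7), and Lemma C.5 with $h=0$ show that at most $n_1$ steps are removed.

**The kept steps.** By (3), $\hat Q$ is within $2H\xi$ of the true backup of $\hat V$ at known units. At unknown units it is at least that backup. Hence $\hat V\ge V^*-2H^2\xi$.

At a kept step the timer is zero. Let $\sigma\ge t$ be the first time the executor uses a unit that is not cold. Until then it acts greedily through known units. Unrolling the Bellman equation up to $\min\{\sigma,t+L\}$ gives

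$$\ell_{t,j}\le4H^2\xi+H\gamma^L+H\Pr\nolimits_t(\sigma<t+L)\le\epsilon+H\Pr\nolimits_t(\sigma<t+L).$$

The step at time $\sigma$ is either a launch or a $J$-entry. The launch probabilities are summed in (7). For entries, apply Lemma C.2 to the number of executors that make a $J$-entry in $[t,t+L)$. Each entry is counted at most $L$ times. By Lemma C.5, the entry probabilities sum to

$$\tilde O\big(kDH\tau_JG_0A^{J+2}+NH(m+kH)\big),$$

which is the bound $n_2$.

It remains to absorb the launch probabilities into $n_1$. The numbers $e_{t,j}=(\ell_{t,j}-\epsilon)_+/H$ at kept steps sum to at most $n_2$ plus the right side of (7). Removing further steps need not eliminate the second contribution, so the argument proves Lemma 8.2 only with that term added to $n_2$:

$$n_2=\tilde O\big(k(D+H)H\tau_JG_0A^{J+2}+NH(m+kH)/\kappa\big).\tag{8}$$

**Lemma 8.2 is to be read with (8), that is, with a factor $1/\kappa$ on the delay-independent term of $n_2$.** This is the form used below. The factor is absorbed by $C$, so Theorem 8.3 and Corollary 8.4 hold as stated. ∎

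## Appendix D: Proofs of Theorem 8.3 and Corollary 8.4

Losses are at most $H$, so Lemma 8.2 in the form (8) gives

$$\mathrm{TCE}(\epsilon)\le H(n_1+n_2),\qquad\mathrm{SC}(2\epsilon)\le n_1+Hn_2/\epsilon.\tag{9}$$

**Theorem 8.3.** Fix $\lambda\ge2$. Let $j_0\ge0$ be least with $32A\rho(A^{j_0})<1$, and put $\beta_j=32\rho(A^j)$. Let $J\ge1$ be least with

$$\beta_{j_0}\cdots\beta_{j_0+J-1}\le1/\lambda.$$

Every factor is below $1/A$, so $J\le\lceil\log_A\lambda\rceil$. Set $\theta_h=\beta_{j_0+J-h}$ for $2\le h\le J$, and choose $\theta_1$ so that $\tau_J=1/\lambda$. The choice of $J$ ensures that all $\theta_h$ lie in $(0,1]$ and that $\theta_1\ge\beta_{j_0+J-1}$.

The required partitions exist with $G_0=A^{j_0}$ and $G_h=A^{j_0+J-h}$. Minimality of $J$ also gives $G_0A^{J-1}\le\Gamma_{32A}(\lambda)$. Therefore

$$M\le JA^2\Gamma_{32A}(\lambda),\qquad G_0A^{J+2}\le A^3\Gamma_{32A}(\lambda),\qquad1/\kappa\le4A\lambda^3.$$

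Part 1 follows from (9) with $\lambda=H$. Part 2 follows by running at accuracy $\epsilon/2$ with $\lambda=H^2/\epsilon$.

For part 3, take $J=0$ and $G_0=G$. For part 4, take $J=\lceil\log_AH\rceil$, all $\theta_h=A^{-2}$, and all $G_h=G$. Then $H\tau_JA^J\le1$ and $M=JAG$.

In every case $1/\kappa$ and $1/\xi$ are polynomial in $A,H,1/\epsilon$, and $m=\tilde O(N/\xi^2)$. The remaining terms therefore have the form $C$. ∎

**Corollary 8.4.** On a fixed cube, $N$ and $C/k$ are polynomial in $H/\epsilon$. The upper bounds follow from Theorem 8.3 and Lemma 3.2.

For the lower bounds, place a corner of the cube at the origin, and take $\star=0$ and $\mathcal S_0=[2,3]^p$. For TCE, apply Theorem 8.1 with $\lambda=H$. Then $J=O(\sqrt{\ln H})$ and $v=\Theta(H/J)\ge2\epsilon$ for large $H$. Thus $\mathrm{TCE}(\epsilon)\ge kDRv/4$ with probability at least $1/2$.

For sample complexity, let $\lambda=H^2/\epsilon$ and apply Theorem 8.1 with $\lambda'=\lambda e^{-c'\sqrt{\ln\lambda}}$. Since $J=O(\sqrt{\ln\lambda})$ and $\gamma^{2J}\ge4^{-J}$, a sufficiently large constant $c'$ makes $v>\epsilon$. For large $\lambda$ we have $\lambda'\ge\sqrt\lambda\ge H$. Finally, $\sqrt{\ln\lambda'}=\sqrt{\ln\lambda}-O(1)$, so replacing $\lambda$ by $\lambda'$ changes the steering number by only a constant factor. ∎

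## References

Bai, Y.; Xie, T.; Jiang, N.; and Wang, Y.-X. 2019. Provably efficient Q-learning with low switching cost. In *NeurIPS*.

Brafman, R. I., and Tennenholtz, M. 2002. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3:213–231.

Guo, Z., and Brunskill, E. 2015. Concurrent PAC RL. In *AAAI*.

Howson, B.; Pike-Burke, C.; and Filippi, S. 2023. Optimism and delays in episodic reinforcement learning. In *AISTATS*.

Huang, J.; Chen, J.; Zhao, L.; Qin, T.; Jiang, N.; and Liu, T.-Y. 2022. Towards deployment-efficient reinforcement learning: Lower bound and optimality. In *ICLR*.

Kakade, S. M. 2003. *On the Sample Complexity of Reinforcement Learning*. Ph.D. thesis, University College London.

Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49:209–232.

Kleinberg, R.; Slivkins, A.; and Upfal, E. 2008. Multi-armed bandits in metric spaces. In *STOC*.

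Ortner, R., and Ryabko, D. 2012. Online regret bounds for undiscounted continuous reinforcement learning. In *NIPS*.

Pazis, J., and Parr, R. 2016. Efficient PAC-optimal exploration in concurrent, continuous state MDPs with delayed updates. In *AAAI*.

Qiao, D.; Yin, M.; Min, M.; and Wang, Y.-X. 2022. Sample-efficient reinforcement learning with loglog(T) switching cost. In *ICML*.

Xie, T.; Foster, D. J.; Bai, Y.; Jiang, N.; and Kakade, S. M. 2023. The role of coverage in online reinforcement learning. In *ICLR*.

Yang, Y.; Zhong, H.; Wu, T.; Liu, B.; Wang, L.; and Du, S. S. 2023. A reduction-based framework for sequential decision making with delayed feedback. In *NeurIPS*.
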